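\documentclass[11pt,a4paper]{article}
\usepackage{a4wide}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,bm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\textrm{Var}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\Orb}{\mathcal{O}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{proof}{\par\noindent\textbf{Proof:}}{\hfill$\square$\par\medskip}
\numberwithin{equation}{section}

\title{Heavy traffic analysis of roving server networks in series:\\ averaging and hysteresis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study feedforward networks of stations, each with a roving server that polls its own queues. All stations have the same load, which tends to one. Arrivals are renewal, variances are finite, every station has some service-time variability, and the network starts empty. Our question is whether the heavy-traffic averaging principle, which expresses queue-length and path-time distributions in terms of the current workloads, survives when there is more than one server. For exhaustive tandems with two customer types we prove that it does, in time-averaged form and for any number of stations, as conjectured by Reiman and Wein in 1999. With three types it can fail already for two stations. In our example the path-time distribution depends on the past of the workload process through a hysteresis loop. For two stations the workloads themselves always converge to a reflected diffusion, for any numbers of gated or exhaustive queues and any routing within the stations. The drift involves a rotation number, which can be a Cantor function. With three stations the limiting workload can have jumps.
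\end{abstract}

\section{Introduction}

The subject of this paper is the heavy-traffic (HT) behaviour of queueing networks with several roving servers. The queues are grouped into stations. Each station has one server, which polls its queues cyclically, gives gated or exhaustive service, and may incur switch-over times. A served customer moves to a queue of the same or a later station, or leaves. With one station this is the roving server network of Boon, Van der Mei and Winands \cite{bmw}. With several it describes, for instance, a production line in which every machine must be set up for every product. As in \cite{bmw}, the main quantity of interest is the path time, the time a customer needs to pass through the network.

The standard route to path times is the Heavy-Traffic Averaging Principle (HTAP) of Coffman, Puhalskii and Reiman \cite{cpr95,cpr98}, see also Jennings \cite{jennings10}. It says that the workload changes slowly, while the individual queues run rapidly through a fluid cycle that is determined by the current workload. The principle is widely assumed beyond the single polling stations for which it has been proved. The path-time limits of \cite{bmw} rest on it, and are motivated there by the separation of the two time scales.

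For more than one station little has been proved. Reiman and Wein \cite{rw99}, one of the studies that \cite{bmw} cites in support of the HTAP, considered a tandem of exhaustive polling stations with two customer types. They conjectured that the time scale decomposition holds for the whole tandem, and computed path-time distributions on that basis. Jennings \cite{jennings08} proved that for two stations, two types and no switch-over times the workloads converge to a Brownian motion in a wedge. Suman and Krishnamurthy \cite{sk} estimated conditional mean waiting times in the Markovian two-station tandem. We know of no proof of the conjecture of \cite{rw99}. The difficulty is that a downstream server is an oscillator forced by another oscillator. Its fluid cycle can depend discontinuously on the workloads and, as we shall see, need not be determined by them.

Our first contribution is a proof of the conjecture of Reiman and Wein, in the time-averaged form used in \cite{cpr95,cpr98} (Theorem \ref{thm:tandem}). It covers queue lengths and path times, any number of stations, and zero or positive switch-over times. The proof does not go through a diffusion limit, and in general there is none: with three stations the limiting workload can jump, even if all input variables are bounded (Proposition \ref{prop:jump}). A different kind of unconventional HT limit was found for a closed network by Harrison and Williams \cite{hw}.

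The second contribution is that the restriction to two types cannot be dropped. We give an exhaustive tandem with two stations and three types in which \emph{no} function of the workloads describes the path times (Theorem \ref{thm:hyst}). The time scales separate and the workloads converge to a diffusion. However, two fluid cycles coexist, and the network keeps to the one into which it was last forced. At equal workloads, the two mean path times of one customer type can differ by almost one half.

The third contribution is a diffusion limit for the workloads of two arbitrary roving server networks in series (Theorem \ref{thm:two}). It holds even when the HTAP fails, because a comparison argument shows that, for almost all workloads, all fluid trajectories have the same mean cycle time.

All results concern equally loaded stations, each with a non-deterministic service time, and a network that starts empty and is observed over a finite interval of diffusion time. We do not treat steady-state distributions. The use of fluid limits on short windows is due to Bramson \cite{bramson}. Our comparison argument adapts the classical one for rotation numbers of circle maps and monotone recurrences (cf.\ \cite{angenent}).

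Section \ref{sect:model} describes the model. Section \ref{sect:ht} analyses the fluid model and then states the limit theorems. Section \ref{sect:examples} contains three examples, among them the counterexample to the HTAP, and Section \ref{sect:concl} concludes. The probabilistic proofs are in the Appendix.

\section{Model and notation}\label{sect:model}

The queues $Q_1,\dots,Q_N$ are partitioned into stations $\St_1,\dots,\St_K$, each with at least two queues. Server $k$ visits the queues of $\St_k$ in a fixed cyclic order. Every queue is served in order of arrival and is either gated or exhaustive. A visit is followed by a switch-over time, and $r_k\in[0,\infty)$ is the mean total switch-over time in a cycle of server $k$. If its station is empty at the end of a visit, a server either carries on or waits for the next arrival. This choice is fixed per station, and the server waits if $r_k=0$.

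After service at $Q_i$ a customer joins $Q_j$ with probability $p_{i,j}$, and leaves with the remaining probability. The matrix $P=(p_{i,j})$ has spectral radius less than one, and $p_{i,j}=0$ if $Q_j$ belongs to an earlier station than $Q_i$. Service times at $Q_i$ are distributed as $B_i$, with mean $b_i$. External interarrival times are distributed as $A_i/\rho$, and $\lambda_i=1/\E[A_i]$, with $\lambda_i=0$ if there are no external arrivals. The $A_i$ and $B_i$ are strictly positive and have finite variances. The sequences of interarrival times, service times, switch-over times and routing decisions are i.i.d.\ and mutually independent. We assume that
\begin{itemize}
\item the solution of $\gamma=\lambda+P^\top\gamma$ is strictly positive, and $\sum_{i\in\St_k}\gamma_ib_i=1$ for every $k$, so that each station has load $\rho$;
\item every station has a queue with $\Var[B_i]>0$;
\item the network is empty at time $0$.
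\end{itemize}

Let $L_i(t)$ be the length of $Q_i$ and $D_i(t)$ the number of services completed there. The mean remaining work for server $k$ carried by a customer in $Q_i$ is the solution $w^k_i$ of
\[
w_i^k=b_i1_{\{i\in\St_k\}}+\sum_jp_{i,j}w_j^k .
\]
Note that $\lambda\cdot w^k=1$. The \emph{workload} of server $k$ is $U_k=w^k\cdot L$. We write $U_k=V_k+J_k$, where $V_k$ is the contribution of station $k$ and $J_k$ that of the earlier stations. Let $Y_k(t)$ be the time in $[0,t]$ during which server $k$ is not serving, and put $X_k=U_k-Y_k$.

We set $\rho=1-1/n$ and let $n\to\infty$. A superscript denotes diffusion scaling, as in $L^n(t)=L(n^2t)/n$. The limit of $X^n$ will be a Brownian motion, again called $X$, that starts at $0$ and has drift $-1$ in each coordinate and covariances
\begin{align}
\Sigma_{kl}={}&\sum_{i:\lambda_i>0}\lambda_i^3\Var[A_i]w_i^kw_i^l+\sum_j\gamma_j\Big(\sum_ip_{j,i}w_i^kw_i^l-(Pw^k)_j(Pw^l)_j\Big)\nonumber\\
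&+1_{\{k=l\}}\sum_{j\in\St_k}\gamma_j\Var[B_j].\label{cov}
\end{align}
The last term makes $\Sigma$ positive definite. The letter $C$ denotes constants that may change from line to line.

An \emph{exhaustive tandem} is the special case in which customers of type $j$ arrive at station~1 at rate $\rho\lambda_j$ and pass through all stations in order. They have their own exhaustively served queue $Q_{k,j}$ at station $k$, with mean service time $b_{k,j}$. We write $a_{k,j}=\lambda_jb_{k,j}$, so $\sum_ja_{k,j}=1$. The path time of the first type-$j$ customer to arrive after time $t$ is $W_j(t)$, and $W_j^n(t)=W_j(n^2t)/n$.

\section{HT asymptotics}\label{sect:ht}

Cycles last a time of order $n$, whereas the workloads need a time of order $n^2$ to change. Around a typical moment one therefore sees a fluid trajectory with constant workloads and an infinite past.

\begin{definition}\label{def:orbit}
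An \emph{orbit} of the first $k$ stations with workload $u$ is a pair $(L,D)$ of Lipschitz functions on $\R$, indexed by the queues of these stations, with $L\geq0$, $D$ nondecreasing, and the following properties.
\begin{enumerate}
\item[(i)] $L(s)-\lambda s+(I-P^\top)D(s)$ is constant, and $w^l\cdot L(s)=u_l$ for $l\leq k$.
\item[(ii)] For each station $l$ with $\inf_sV_l(s)>0$, the time axis is divided into a locally finite sequence of bounded, possibly degenerate, intervals. These are the visits, and they are assigned cyclically to the queues of $\St_l$. During a visit to $Q_i$, $D_i$ grows at rate $1/b_i$ and the other $D_j$, $j\in\St_l$, are constant. An exhaustive visit ends with $L_i=0$. In a gated visit $D_i$ grows by the value of $L_i$ at its beginning.
\end{enumerate}
\end{definition}

We do not require an exhaustive visit to end at the \emph{first} zero of $L_i$, because that property is lost in fluid limits. By (i), $s-\sum_{i\in\St_l}b_iD_i(s)$ is constant and $D(s)-\gamma s$ is bounded. Additive constants in $D$ are irrelevant. Multiplying time and fluid by $c>0$ turns an orbit with workload $u$ into one with workload $cu$.

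\subsection{Fluid model: Two stations}

\paragraph{Workload.} The first station follows the cycle described in \cite{bmw}.

\begin{lemma}\label{lem:first}
For $u_1>0$ the first station has exactly one orbit with workload $u_1$, up to time shifts. It repeats itself after each cycle, and the cycle time is $c_1(u)=u_1/\delta$ for a constant $\delta>0$.
\end{lemma}
\begin{proof}
An exhaustive queue drains at a positive rate during its visit, since $(1-p_{i,i})/b_i>(1-p_{i,i})\gamma_i\geq\lambda_i$. Hence the contents at successive cycle beginnings satisfy $x_{m+1}=x_m\bm M$, for a nonnegative matrix with $\bm Mw^1=w^1$. Let the cycle begin at a queue $Q_j$ with $\lambda_j>0$. Fluid in any other queue is served later in the cycle, while $Q_j$ fills. Fluid in $Q_j$ causes a visit during which another queue of $\St_1$ receives fluid, because $\gamma>0$. So column $j$ of $\bm M$ is strictly positive. The stochastic matrix $(M_{i,l}w_l^1/w_i^1)$ is then a strict contraction in total variation. A two-sided sequence of probability vectors $(x_{m,i}w_i^1/u_1)_i$ evolving under it must be its fixed point. The formula for $c_1$ follows by scaling.
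\end{proof}

Let $\kappa u_1$ be the maximum of $J_2$ along this orbit, and put
\[
z_1(u)=u_1,\qquad z_2(u)=u_2-\kappa u_1 .
\]
On an orbit of two stations, $z_2(u)$ is the minimum of $V_2$.

\paragraph{Cycle times.} Scale so that $c_1=1$, let $J_2$ be maximal at time $0$, and write $z=z_2(u)$. In this paragraph all vectors and matrices are restricted to $\St_2$. Let $G(s)$ be the cumulative inflow into $\St_2$ from elsewhere, with $G(0)=0$. It is nondecreasing, and $G(s+1)-G(s)=(I-P^\top)\gamma$. With suitable additive constants in $D$,
\begin{equation}
L(s)=G(s)-(I-P^\top)D(s),\qquad s=z+b\cdot D(s).\label{zsol}
\end{equation}
For $z>0$, a \emph{$z$-solution} is a solution of \eqref{zsol} on a right half-line that has $L\geq0$ and obeys the visit rules of Definition \ref{def:orbit}. On a $z$-solution $V_2$ is periodic with minimum $z$, so
\begin{equation}
|D(s)-\gamma s|\leq C(1+z).\label{Dbound}
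\end{equation}
Cycle times are bounded above by \eqref{Dbound}. They are at least $z/C$, because a cycle serves all fluid present at its beginning. Thus a $z$-solution can be started at any time, from any contents with the right value of $V_2$, by ending exhaustive visits at the first zero.

\begin{lemma}\label{lem:rot}
There is a nondecreasing function $\omega:(0,\infty)\to(0,\infty)$ with the following property. If $0<z_-<z<z_+$, then any $m$ consecutive cycles of any $z$-solution together last between $m\omega(z_-)-C$ and $m\omega(z_+)+C$, where $C$ depends only on the network and on $z_+$.
\end{lemma}
\begin{proof}
Take a $z$-solution $D$ and a $z'$-solution $D'$ with $z<z'\leq z_+$. Let $t_0,t_1,\dots$ and $t_0',t_1',\dots$ be their visit beginnings, counted from arbitrary cycle beginnings. We claim that
\begin{equation}
D(t_l)\leq D'(t_l')\quad\text{implies}\quad D(t_{l+1})\leq D'(t'_{l+1}).\label{compare}
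\end{equation}
The hypothesis and \eqref{zsol} give $t_l<t_l'$. If the visited queue $Q_i$ is gated, then $D_i(t_{l+1})=G_i(t_l)+\sum_jp_{j,i}D_j(t_l)$, and \eqref{compare} follows. Suppose that $Q_i$ is exhaustive and \eqref{compare} fails. Then $D_i(s)=D_i'(t_{l+1}')$ for some $s\in[t_l,t_{l+1})$. We have $D(s)\leq D'(t'_{l+1})$, hence $s<t'_{l+1}$. For small $h>0$, \eqref{zsol} now gives the contradiction
\[
L_i(s+h)\leq L_i'(t'_{l+1})-(1-p_{i,i})h/b_i<0 .
\]

For an integer $d$, the function $D'(\cdot-d)+d\gamma$ is again a $z'$-solution. By \eqref{Dbound}, after such a shift we have both $D(t_0)\leq D'(t_0')$ and $t_0'-t_0\leq C$. Then \eqref{compare} gives $t_l<t_l'$ for all $l$. So any $m$ consecutive cycles of $D$ last at most $C$ longer than any $m$ consecutive cycles of $D'$.

Fix one reference solution for each $z$, and let $\omega(z)$ be the lower limit of its average cycle time. Averaging the last inequality over successive blocks of $m$ cycles of the reference solutions shows that $\omega$ is monotone and gives both bounds.
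\end{proof}

We call $\omega$ the \emph{rotation number}. Except on countably many rays, every orbit with $z_1(u),z_2(u)>0$ has mean cycle time
\begin{equation}
c_2(u)=c_1(u)\,\omega\big(z_2(u)/c_1(u)\big)\label{c2}
\end{equation}
at the second station, however many such orbits there are.

\subsection{Fluid model: Exhaustive tandems}\label{sect:fluidtandem}

In this subsection fluid of type $j$ is measured in units of $\lambda_j$. It then arrives at rate one and is served at rate $1/a_{k,j}$.

\paragraph{Visit times.} Consider an orbit with $\inf V_k>0$ on which server $k-1$ has cycle time $1$ and serves type $j$ during the intervals $[s_j+m,s_j+m+\alpha]$, $m\in\mathbb Z$. Here $\alpha=a_{k-1,j}$, and we put $\beta=a_{k,j}$. Let $G_j$ be the cumulative type-$j$ output of station $k-1$, with $G_j(s_j)=0$. Let $D_j$ be that of station $k$, normalised so that $Q_{k,j}$ contains $G_j-D_j$. We refer to the values of $G_j$ and $D_j$ as \emph{labels}. The labels in $[m,m+1]$ form a \emph{batch}, which server $k-1$ delivers in one visit.

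\begin{lemma}\label{lem:visit}
Consider a visit of server $k$ to type $j$. Let $y$ be the constant value of $s-\beta D_j(s)$ during the visit, let $q=(y-s_j)/(1-\beta)$, and let $x$ be the label at which the visit ends.
\begin{enumerate}
\item[(i)] If $\beta<\alpha$, then $x$ is the unique solution of $G_j(y+\beta x)=x$.
\item[(ii)] If $\beta\geq\alpha$, then $x\in[q,q+1]$. Moreover $x$ is an integer, unless $\beta=\alpha$ and $q$ is an integer.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $h(v)=G_j(y+\beta v)-v$, so $h(x)=0$. If $\beta<\alpha$, then $h$ is strictly decreasing, which proves (i).

Let $\beta\geq\alpha$. Since $s-\beta D_j(s)$ is nondecreasing, each label $v\leq x$ is served at a time $s\leq y+\beta v$. Hence $h\geq0$ on $(-\infty,x]$. A label $v\in(m,m+1)$ arrives at time $s_j+m+\alpha(v-m)$, so $h(v)$ has the sign of
\[
(1-\beta)(q-m)+(\beta-\alpha)(v-m).
\]
Thus $h<0$ just to the right of every integer $m>q$, which gives $x\leq\lfloor q\rfloor+1$. For integers $m<q$ we have $h>0$ on $[m,m+1)$, which gives $x\geq\lceil q\rceil$. If $q$ is an integer and $\beta>\alpha$, then $h>0$ on $(q,q+1)$ as well.
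\end{proof}

\paragraph{Cycle times.} Now let there be two types. The deterministic analysis of this case goes back to \cite{rw99}. We derive what we need afresh, because we must account for all orbits. Put
\[
c_1=\frac{u_1}{a_{1,1}a_{1,2}},\qquad M_{1,j}=(1-a_{1,j})c_1 .
\]
For $k\geq2$ choose the type $j$ with $\beta=a_{k,j}\geq\alpha=a_{k-1,j}$, and call the other type $j'$. If $\alpha=\beta$, choose for $j$ a type whose service time at station $k$ is not deterministic. Let
\[
\phi(\xi)=m+\frac{(\xi-\beta m-\alpha)^+}{\beta-\alpha},\qquad m=\lfloor\xi/\beta\rfloor,
\]
where the fraction is $0$ if $\alpha=\beta$. Define recursively
\begin{equation}
\begin{aligned}
z_k&=u_k-\beta M_{k-1,j}-(1-\beta)(M_{k-1,j'}-\alpha c_{k-1}),\qquad \xi_k=z_k/c_{k-1},\\
q_k&=\xi_k/(1-\beta)+\phi(\xi_k),\qquad c_k=\lceil q_k\rceil c_{k-1},\\
M_{k,j}&=M_{k-1,j}+(1-\beta)q_kc_{k-1},\qquad M_{k,j'}=\beta c_k+(u_k-\beta M_{k,j})/(1-\beta).
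\end{aligned}\label{recursion}
\end{equation}
We call $(u_1,\dots,u_k)$ \emph{regular} if $u_1>0$ and, at each stage $2\leq l\leq k$, we have $z_l>0$ and neither $q_l$ nor $\xi_l/\beta$ is an integer. The regular points form an open set on which all these quantities are continuous.

For regular $u$ let $\Orb(u)$ be the following periodic trajectory. Server $k$ alternates between visits of lengths $a_{k,1}c_k$ and $a_{k,2}c_k$. One of its visits to type $j$ begins $(1-\beta)q_kc_{k-1}$ time units after the beginning of a visit of server $k-1$ to that type. During a visit of server $k$ to type $i$, the total type-$i$ content of stations $1,\dots,k$ falls from $M_{k,i}$ to $M_{k,i}-(1-a_{k,i})c_k$. Since each cycle time is a multiple of the preceding one, this determines $\Orb(u)$ up to a time shift. The first station follows $\Orb(u)$ by Lemma \ref{lem:first}.

\begin{lemma}\label{lem:tandem}
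Suppose that $(u_1,\dots,u_{k-1})$ is regular and that the first $k-1$ stations of an orbit with workload $u$ follow $\Orb(u)$. Then $z_k=\min V_k\geq0$. If $(u_1,\dots,u_k)$ is regular, then one of the following holds.
\begin{enumerate}
\item[(a)] The first $k$ stations follow $\Orb(u)$.
\item[(b)] $\alpha=\beta$, and there are infinitely many labels at which a visit of server $k$ to type $j$ ends, all congruent modulo $c_{k-1}$ and all strictly inside batches.
\end{enumerate}
\end{lemma}
\begin{proof}
Scale and shift so that $c_{k-1}=1$, $s_j=0$ and $s_{j'}=\alpha$. Then $V_k$ is nondecreasing on $[0,\alpha]$ and nonincreasing on $[\alpha,1]$. Its minimum is $u_k-J_k(0)=z_k$, and
\[
s=\xi_k+\beta D_j(s)+(1-\beta)D_{j'}(s).
\]
Suppose that a visit to $j$ ends at an integer label, which we shift to $0$. The next visit then ends at the label $\phi(\xi_k)$. For $\beta>\alpha$ this follows from Lemma \ref{lem:visit}(i) by substitution, and for $\beta=\alpha$ from Lemma \ref{lem:visit}(ii) with $q=\xi_k/\beta-1$. The following visit to $j$ begins at time $(1-\beta)q_k$ and has $q=q_k$. It ends at the integer $\lceil q_k\rceil$, and the pattern repeats. This gives $c_k$ and $M_{k,j}$. The formula for $M_{k,j'}$ says that $U_k=u_k$ when a visit to $j$ begins.

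So (a) holds if visits to $j$ end at integers arbitrarily far in the past, which is always the case when $\beta>\alpha$. Otherwise $\beta=\alpha$, and all sufficiently early visits to $j$ end at non-integers. Let one of them end at $x$. The next visit has $q=\xi_k/\beta+x-1$. If this is not an integer, that visit ends at an integer $x'$. The following visit to $j$ then has $q=\xi_k/(1-\beta)+x'\notin\mathbb Z$ and ends at an integer. Hence $x\equiv-\xi_k/\beta\pmod 1$ for all sufficiently early visits, which is (b).
\end{proof}

Case (b) is not confined to special workloads, and we shall exclude it by a probabilistic argument. Irregular workloads, on the other hand, are rare. By induction, $c_k$ and $M_{k,i}$ agree at each regular point with one of countably many linear forms in $u_1,\dots,u_k$. Since $q_k$ is strictly increasing in $\xi_k$, regularity excludes only countably many values $\xi_k\geq0$. Hence there is a countable family $\mathcal H$ of hyperplanes through $0$, including $\{u_1=0\}$, such that for $u$ on none of them
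\begin{equation}
(u_1,\dots,u_{k-1})\text{ regular and }z_k\geq0\quad\text{imply that}\quad(u_1,\dots,u_k)\text{ is regular.}\label{generic}
\end{equation}

\paragraph{Path times.} Let $W_j(s)$ be the path time in $\Orb(u)$ of the type-$j$ particle that arrives at time $s$. The first particle served in a visit of server $K$ has been in the network for a time $M_{K,j}$. A particle that arrived $x<c_K$ time units later leaves $a_{K,j}x$ time units later. So, over a period, $W_j(s)$ is uniformly distributed on
\begin{equation}
\big[M_{K,j}-(1-a_{K,j})c_K,\;M_{K,j}\big].\label{pathinterval}
\end{equation}
For a bounded continuous function $f$ and regular $u$ we define
\[
\bar f(u)=\frac1{c_K}\int_0^{c_K}f\big(L(s),W(s)\big)\,ds,
\]
where $L$ is the vector of queue contents in $\Orb(u)$, in the original units. The function $\bar f$ is continuous on the regular set. Elsewhere we put $\bar f=0$.

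\subsection{Original model: Two stations}

Server $k$ loses on average $r_k$ time units per cycle. This leads to the equations
\begin{equation}
U_k(t)=X_k(t)+\int_0^t\frac{r_k}{c_k(U(s))}\,ds+\Lambda_k(t),\qquad z_k(U(t))\geq0,\label{sde}
\end{equation}
where $\Lambda_k$ is continuous and nondecreasing, starts at $0$, and increases only when $z_k(U)=0$. The integrand is taken to be $0$ where $c_k$ is undefined.

\begin{theorem}\label{thm:two}
Consider any network of Section \ref{sect:model} with $K=2$, and let $c_1$ and $c_2$ be given by Lemma \ref{lem:first} and \eqref{c2}. For almost every path of $X$, the system \eqref{sde} has exactly one solution $U$. As $n\to\infty$, $(X^n,U^n)$ converges in distribution to $(X,U)$, for the topology of uniform convergence on compact intervals.
\end{theorem}

The first coordinate is the Bessel-type process anticipated in \cite{bmw}. For $r_1=r_2=0$ the limit is a Brownian motion in a wedge, as in \cite{jennings08}.

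\subsection{Original model: Exhaustive tandems}

\paragraph{Queue lengths and path times.} The next theorem establishes the time scale decomposition conjectured in \cite{rw99}.

\begin{theorem}\label{thm:tandem}
Consider an exhaustive tandem with two types and any number of stations, under the assumptions of Section \ref{sect:model}. For every $T>0$ and every bounded continuous $f$,
\[
\int_0^T\Big[f\big(L^n(t),W^n(t)\big)-\bar f\big(U^n(t)\big)\Big]dt\longrightarrow0\qquad\text{in probability.}
\]
The time in $[0,T]$ that $U^n$ spends outside the regular set also tends to $0$ in probability.
\end{theorem}

Since $U^n$ is a linear function of $L^n$, the test function may depend on the workloads. The theorem therefore says, in the sense of time averages, that the scaled path time of type $j$ given the workloads is asymptotically uniform on the interval \eqref{pathinterval}.

\paragraph{Workload.} If the mean service times are the same at stations $2,\dots,K$, then $z_k=u_k-u_{k-1}$ for $k\geq3$. In that case there is a diffusion limit for any number of stations.

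\begin{corollary}\label{cor}
In the setting of Theorem \ref{thm:tandem}, let $a_{2,1}=\dots=a_{K,1}$. Then the conclusions of Theorem \ref{thm:two} hold for all $K$ coordinates, with $c_k$ given by \eqref{recursion}.
\end{corollary}

\section{Examples}\label{sect:examples}

In the examples all external arrival rates at $\rho=1$ equal one. We specify only the mean service times. The distributions and the switch-over times are arbitrary, subject to Section \ref{sect:model}.

\subsection{Example 1: A four-queue network with a Cantor function in the drift}

Let $\St_1=\{1,2\}$ be exhaustive and $\St_2=\{3,4\}$ gated, with all $b_i=1/2$. Customers arriving at $Q_1$ follow the path $1\to3\to4$. Those arriving at $Q_2$ leave after one service. Then $\delta=1/4$ and $\kappa=2$.

\begin{proposition}
In this network $\omega$ is the generalised inverse of
\[
\chi(\theta)=\sum_{l\geq1}2^{-l-1}\lfloor l\theta\rfloor .
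\]
It is continuous, it takes each positive rational value with reduced denominator $d$ on an interval of length $1/(2^{d+1}-2)$, and these intervals have full Lebesgue measure.
\end{proposition}
\begin{proof}
The inflow $G_3$ has slope $2$ on $[m,m+\frac12]$ and is constant on $[m+\frac12,m+1]$, with $G_3(m)=m$. A cycle that begins at time $t$ with $Q_4$ empty lasts $V_2(t)=G_3(t)-t+z$ and leaves $Q_4$ empty. So every sequence with $t_{m+1}=G_3(t_m)+z$ gives the cycle beginnings of a $z$-solution. For $\theta>0$ and $z=\chi(\theta)$ take
\[
t_m=-z+\sum_{l\geq0}2^{-l-1}\lfloor(m+l)\theta\rfloor .
\]
Since $\lfloor(m+l)\theta\rfloor-\lfloor m\theta\rfloor-\lfloor l\theta\rfloor\in\{0,1\}$, with value $0$ for $l=0$, we have $t_m-\lfloor m\theta\rfloor\in[0,\frac12]$. Therefore $G_3(t_m)=2t_m-\lfloor m\theta\rfloor=t_{m+1}-z$. As $t_m/m\to\theta$, Lemma \ref{lem:rot} gives $\omega(z_-)\leq\theta\leq\omega(z_+)$ whenever $z_-<\chi(\theta)<z_+$. It remains to note that $\chi$ is a strictly increasing pure jump function, with a jump of size $\sum_{i\geq1}2^{-id-1}$ at each rational with denominator $d$.
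\end{proof}

Such staircases are well known for circle maps with a flat piece and for contracted rotations \cite{boyd,ln}. By Theorem \ref{thm:two}, this one appears in the drift of an HT limit as soon as $r_2>0$.

\subsection{Example 2: A tandem with three types and hysteresis}

Take an exhaustive tandem with two stations and three types, which both servers visit in the order $1,2,3$. The mean service times are
\[
(\tfrac14,\tfrac14,\tfrac12)\text{ at station 1},\qquad(\tfrac13,\tfrac13,\tfrac13)\text{ at station 2}.
\]
The maximum of $J_2$ is attained when server 1 begins type 1, and station 1 then contains $(\frac34,\frac12,0)c_1$. Thus $\delta=5/16$ and $\kappa=4/3$. We use the variable
\[
\zeta(u)=\frac{3z_2(u)}{c_1(u)}=\frac{15u_2}{16u_1}-\frac54
\]
and determine all orbits with $\frac53<\zeta<2$.

\paragraph{The orbits.} Scale so that $c_1=1$ and $(s_1,s_2,s_3)=(0,\frac14,\frac12)$. At station 2 we have $3s=\zeta+D_1+D_2+D_3$. By Lemma \ref{lem:visit}, visits to types 1 and 2 end at integer labels. A visit to type 3 ends at $\psi(\zeta+D_1+D_2)$, where $\psi=m$ on $[2m,2m+\frac32]$ and $\psi$ is interpolated linearly in between.

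Let $e$ be the integer $D_2-D_1$ at the end of a visit to type 2, and shift so that $D_1=0$. Let $x_3$ and $x_1$ be the labels at which the next visits to types 3 and 1 end, and let $e'$ be the next value of $e$. Lemma \ref{lem:visit} gives
\begin{equation}
x_3=\psi(\zeta+e),\qquad x_1-\tfrac12(\zeta+e+x_3)\in[0,1],\qquad e'-\tfrac12(\zeta+x_3-\tfrac34-x_1)\in[0,1].\label{relay}
\end{equation}
Since $v/2-\frac34\leq\psi(v)\leq v/2$, it follows that $-\frac7{16}<e'+e/8<\frac{11}8$. On an orbit the values of $e$ form a bounded two-sided sequence. So $\sup|e|\leq\frac{11}7$, and applying the inequality once more gives $e\in\{0,1\}$ throughout. For these two values \eqref{relay} becomes
\[
\begin{array}{llll}
e=0:&x_3=2\zeta-3,&x_1=2,&e'-\tfrac32(\zeta-\tfrac{23}{12})\in[0,1],\\[1ex]
e=1:&x_3=1,&x_1=2,&e'-\tfrac12(\zeta-\tfrac74)\in[0,1].
\end{array}
\]
Hence $0$ is followed by $0$ if $\zeta<\frac{23}{12}$ and by $1$ if $\zeta>\frac{23}{12}$. Likewise $1$ is followed by $0$ if $\zeta<\frac74$ and by $1$ if $\zeta>\frac74$. Write $\Orb_e(u)$ for the trajectory on which $e$ is constant, and put
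\[
I_0=(\tfrac53,\tfrac{23}{12}),\quad I_0^*=(\tfrac53,\tfrac74),\qquad I_1=(\tfrac74,2),\quad I_1^*=(\tfrac{23}{12},2).
\]
We have proved the following, with orbits identified up to time shifts.

\begin{lemma}\label{lem:relay}
If $\zeta(u)\in I_e$, an orbit with workload $u$ either equals $\Orb_e(u)$ or coincides with $\Orb_{1-e}(u)$ on a left half-line. If $\zeta(u)\in I_e^*$, it equals $\Orb_e(u)$.
\end{lemma}

\paragraph{Path times.} Both trajectories have period $2$. On $\Orb_e$, server 2 serves the type-1 label $x\in(0,2)$ at time $\theta_e+x/3$, where
\[
\theta_0=\zeta-1,\qquad\theta_1=(\zeta+2)/3 .
\]
Comparison with $G_1$ shows that the maximal content of $Q_{2,1}$ is $1$ on $\Orb_0$ (for $\zeta\leq\frac{23}{12}$) and $2$ on $\Orb_1$ (for $\zeta\geq\frac74$). The label $x$ entered the network at time $x-\frac34$. Undoing the scaling, the path time of type 1 on $\Orb_e(u)$ is uniform on
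\begin{equation}
\big[(\theta_e-\tfrac7{12})c_1,\;(\theta_e+\tfrac34)c_1\big].\label{twolaws}
\end{equation}
Note that $\theta_0<\theta_1$. At $\zeta=\frac{11}6$, which lies in $I_0\cap I_1$, the two means are $\frac{33}{36}c_1$ and $\frac{49}{36}c_1$.

Let $\bar f_e(u)$ be the average of $f(L,W)$ over a period of $\Orb_e(u)$, and put
\[
\Gamma^n(t)=\int_0^tf\big(L^n(s),W^n(s)\big)\,ds .
\]
By Theorem \ref{thm:two}, the pairs $(U^n,\Gamma^n)$ are tight for bounded $f$.

\begin{theorem}\label{thm:hyst}
In this network, let $f$ be bounded and continuous, and let $(U,\Gamma)$ be any subsequential limit in distribution of $(U^n,\Gamma^n)$.
\begin{enumerate}
\item[(a)] Almost surely, for $e=0,1$ and every interval $[t_1,t_2]$ on which $U_1>0$ and $\zeta(U)\in I_e$, and for which $\zeta(U(t_1))\in I_e^*$,
\[
\Gamma(t_2)-\Gamma(t_1)=\int_{t_1}^{t_2}\bar f_e(U(s))\,ds .
\]
\item[(b)] If $f$ is a strictly increasing function of $W_1$ alone, there is no Borel function $F$ such that $\Gamma(t)=\int_0^tF(U(s))\,ds$ for all $t$, almost surely.
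\end{enumerate}
\end{theorem}

In the cone $\frac74<\zeta<\frac{23}{12}$, the path-time distribution is thus \eqref{twolaws} with $e=0$ if the workloads entered the cone from below, and with $e=1$ if they entered it from above.

\subsection{Example 3: A three-station tandem whose workload jumps}

Take an exhaustive tandem with two types and mean service times $(\frac12,\frac12)$, $(\frac34,\frac14)$ and $(\frac12,\frac12)$ at its three stations. The recursion \eqref{recursion} gives $z_2=u_2-\frac32u_1$ and
\begin{equation}
\begin{array}{lll}
c_2=c_1,&z_3=u_3-u_2-\tfrac12u_1,&\text{if }\tfrac32<u_2/u_1<\tfrac52,\\[1ex]
c_2=2c_1,&z_3=u_3-u_2-\tfrac32u_1,&\text{if }\tfrac52<u_2/u_1<\tfrac72.
\end{array}\label{barrier}
\end{equation}
In both ranges $(u_1,u_2)$ is regular. When the second server doubles its cycle, the third needs a larger workload to stay busy. If that workload is absent, the third server is starved until it has built up.

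\begin{proposition}\label{prop:jump}
In this network let $(X,Y)$ be any subsequential limit in distribution of $(X^n,Y^n)$, where the nondecreasing processes $Y^n$ converge in the vague topology. Then $U_3=X_3+Y_3$ has a jump with positive probability. In particular, no subsequence of $U^n$ converges locally uniformly in distribution to a continuous process.
\end{proposition}

\section{Conclusions and suggestions for further research}\label{sect:concl}

With several roving servers, separation of time scales does not imply the HTAP. One also needs the workloads to single out the fluid cycle. They do so in exhaustive tandems with two types, of any length, and they can fail to do so with three types. The existence of a diffusion limit is a separate matter. Example 2 has a diffusion limit and no averaging principle, while Example 3 has an averaging principle and no diffusion limit.

We have not identified the limiting workload of a general two-type tandem with three or more stations, and we have not justified the passage to steady state. It would also be useful to know which other two-station networks satisfy the HTAP. Finally, feedback between stations is outside the scope of our comparison argument, which needs the input of a station to be unaffected by the station itself.

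\appendix
\section*{Appendix}
\section{Proofs for the original model}

Steps 1--4 apply to every network of Section \ref{sect:model}. Steps 5--9 use them to prove the remaining results. We let $n\to\infty$ along an arbitrary sequence.

\paragraph{Step 1: The input processes.}
Let $E_i$ count the external arrivals at $Q_i$, and let $S_i$ be the renewal process of its service times. Let $\Phi_{j,i}(m)$ be the number of the first $m$ departures from $Q_j$ that join $Q_i$. By the functional central limit theorem, the centred and diffusion-scaled versions of these processes converge jointly to Brownian motions. The sum of the first $\lfloor nt\rfloor$ switch-over times after $Q_i$, divided by $n$, converges to a linear function of $t$.

By Skorokhod's representation theorem we may assume that all these convergences hold almost surely, uniformly on compact intervals. Until Step 6 we argue at a fixed sample point. Since the limits are continuous, we have the following \emph{window estimate}. For fixed $T$ and $H$, the increments of $E_i$, $S_i$ and $\Phi_{j,i}$ over subintervals of $[0,Tn^2]$ of length at most $Hn$ differ from their linear approximations by $o(n)$, uniformly.

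Let $\Theta_j(t)$ be the time spent serving $Q_j$, so $D_j=S_j(\Theta_j)$. From $L_i=E_i+\sum_j\Phi_{j,i}(D_j)-D_i$ and the definition of $w^k$ we get
\begin{equation}
X_k(t)=\sum_iw_i^k\Big(E_i-\rho\lambda_it+\sum_j\big(\Phi_{j,i}(D_j)-p_{j,i}D_j\big)\Big)+\sum_{j\in\St_k}(\Theta_j-b_jD_j)-\frac tn .\label{X}
\end{equation}
Since $\Theta_j(t)\leq t$, the processes $X^n$ are bounded on compact intervals, uniformly in $n$.

\paragraph{Step 2: The time not spent on service.}

\begin{lemma}\label{lem:Y}
For every $T$, the sequence $Y^n(T)$ is bounded. For every $\eta>0$ the following hold uniformly in $0\leq s\leq t\leq T$, with $C$ depending only on the network. If $V_k^n\geq\eta$ on $(s,t)$, then
\begin{equation}
Y_k^n(t)-Y_k^n(s)=\frac{r_k}n\,\#\{\text{cycles of server $k$ begun in }(n^2s,n^2t)\}+o(1)\leq\frac{C(t-s)}\eta+o(1).\label{count}
\end{equation}
In all cases,
\begin{equation}
Y_k^n(t)\leq\max\Big\{Y_k^n(s),\ \eta+\sup_{[s,t]}(J_k^n-X_k^n)\Big\}+\frac{C(t-s)}\eta+o(1).\label{star}
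\end{equation}
\end{lemma}
\begin{proof}
First consider only times $t$ with $Y_k^n(t)\leq A$, for a fixed $A$. If $r_k>0$, only $O(n)$ cycles have then been completed, so the law of large numbers for the switch-over times gives the equality in \eqref{count}. If $r_k=0$, then $Y_k$ is constant while the station is non-empty. A cycle serves every customer present at its beginning. By the window estimate, a cycle that begins with $V_k^n\geq\eta$ therefore lasts at least $\eta n/C$ for large $n$. This proves \eqref{count}.

For \eqref{star}, apply \eqref{count} from the supremum of the times in $[s,t]$ at which $V_k^n<\eta$, or from $s$ if there are none. At such times $Y_k^n=V_k^n+J_k^n-X_k^n<\eta+J_k^n-X_k^n$.

Finally, $J_k^n\leq C\sum_{l<k}U_l^n$ is bounded by induction on $k$. So \eqref{star} with $s=0$ and $\eta=1$ bounds $Y_k^n(t)$, for large $n$, by a constant that does not depend on $A$. Take $A$ larger than this constant. As $Y_k^n$ is continuous, it does not reach $A$ on $[0,T]$, and the restriction on $t$ disappears.
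\end{proof}

Consequently $L^n$ is locally bounded. The balance equations then give $D(n^2t)/n^2\to\gamma t$ and $\Theta_j(n^2t)/n^2\to\gamma_jb_jt$. By \eqref{X}, $X^n$ converges locally uniformly to the Brownian motion $X$ with covariance \eqref{cov}.

By Helly's theorem, every subsequence has a further subsequence along which $Y^n$ converges to a nondecreasing right-continuous $Y$ at the continuity points of $Y$. We call $Y$ and $U=X+Y$ \emph{limit points}, and put $Y(0-)=0$.

\begin{lemma}\label{lem:cont}
Suppose that $J_k^n\leq g+o(1)$ locally uniformly along such a subsequence, where $g$ is continuous, $g(0)=0$ and $U_k\geq g$. Then $Y_k$ is continuous, and it is locally Lipschitz on $\{U_k>g\}$.
\end{lemma}
\begin{proof}
Apply \eqref{star} on intervals that shrink to $t$. This gives
\[
Y_k(t)\leq\max\{Y_k(t-),\eta+g(t)-X_k(t)\}\leq Y_k(t-)+\eta
\]
for every $\eta>0$. So $Y_k$ is continuous, and the convergence to it is locally uniform. The Lipschitz property follows from \eqref{count}.
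\end{proof}

\paragraph{Step 3: Local limits.}
A \emph{local limit} at $(t_n)$ is a subsequential limit, locally uniformly in $s\in\R$, of
\[
\big(L^n(t_n+s/n),\ D^n(t_n+s/n)-D^n(t_n)\big).
\]

\begin{lemma}\label{lem:local}
Let $Y$ be a limit point and let $t_n\to t>0$, where $Y_1,\dots,Y_k$ are continuous at $t$. Then, for the first $k$ stations, local limits at $(t_n)$ exist along every further subsequence, and they are orbits with workload $U(t)$. At stations with $\inf V_l>0$, the visits of the orbit can be taken to be limits of the actual visits.
\end{lemma}
\begin{proof}
The rescaled increments of the $\Theta_j$ are $1$-Lipschitz and $L^n(t_n)$ is bounded. The Arzel\`a--Ascoli theorem and the window estimate give Lipschitz limits that satisfy the balance equation. Continuity at $t$ gives $U_l^n(t_n+s/n)\to U_l(t)$, and shows that the time not spent on service in the window is $o(n)$.

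If $\inf V_l>0$, the rescaled cycle times in a bounded window are bounded below, as in Lemma \ref{lem:Y}. So the visit epochs converge along a diagonal subsequence. No limiting visit is unbounded, because $D(s)-\gamma s$ is bounded and the station has at least two queues. The rules for ending a visit are preserved by locally uniform convergence.
\end{proof}

In a tandem, a customer leaves when the output of the last station reaches his label. Inverses of monotone functions converge at the continuity points of the limiting inverse. Hence, along a local limit, $W^n(t_n+s/n)$ converges to the fluid path time $W(s)$ for all but countably many $s$.

\paragraph{Step 4: Two properties of Brownian motion.}
The first property is a form of the approximate non-differentiability of Brownian paths (see \cite{gh}). It needs no adaptedness of $Y$, which matters because limit points are chosen pathwise.

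\begin{lemma}\label{lem:hyper}
Fix $\ell\in\R^K\setminus\{0\}$. Almost surely, for every $Y$ with nondecreasing coordinates, the set $\{t:\ell\cdot(X+Y)(t)=0\}$ has Lebesgue measure zero.
\end{lemma}
\begin{proof}
Let $g_m(t)$ be the measure of the set of $v\in[0,1]$ with $|\ell\cdot(X(t+v/m)-X(t))|\leq m^{-3/4}$. Since $\Sigma$ is positive definite, $\E[g_m(t)]\to0$. By the theorems of Fatou and Fubini, almost surely $\liminf_mg_m(t)=0$ for almost all $t$. But $g_m(t)\to1$ at every point of the set in the lemma that is a density point and at which $Y$ is differentiable. Almost all points of that set are of this kind.
\end{proof}

We call $x$ a \emph{record} of a function $\Delta$ if $\Delta(x)=\max_{[x-\varepsilon,x]}\Delta$ for some $\varepsilon>0$.

\begin{lemma}\label{lem:records}
Almost surely, a driftless nondegenerate two-sided Brownian motion has no five records of the form $x+l_ic$, with $x\in\R$, $c>0$ and integers $l_1<\dots<l_5$.
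\end{lemma}
\begin{proof}
By countability we may fix the $l_i$, a common $\varepsilon$, and a range $|x|\leq H$, $3\varepsilon\leq c\leq H$. Cover this range by $O(\eta^{-2})$ squares of side $\eta$. For $(x,c)$ in one square, the five points lie in deterministic intervals $[y_i,y_i+C\eta]$. If such an interval contains an $\varepsilon$-record and $\eta$ is small, the maximum over $[y_i-\varepsilon/2,y_i+C\eta]$ is attained in it. By the arcsine law this event has probability $O(\eta^{1/2})$. The five events depend on increments over disjoint intervals and are independent. The total probability is $O(\eta^{-2}\eta^{5/2})$, which tends to $0$ with $\eta$.
\end{proof}

\paragraph{Step 5: Proving Theorem \ref{thm:two}.}
Let $U=X+Y$ be a limit point. We show that it solves \eqref{sde} and that the solution is unique.

\emph{Continuity.} Lemma \ref{lem:cont} applies to $k=1$ with $g=0$. We check that it applies to $k=2$ with $g=\kappa U_1$. Let $t_n\to t$. If $U_1(t)=0$, then $J_2^n(t_n)\leq CU_1^n(t_n)\to0$. Otherwise $t>0$, and Lemmas \ref{lem:local} and \ref{lem:first} give $\limsup J_2^n(t_n)\leq\kappa U_1(t)$. Thus $J_2^n\leq\kappa U_1+o(1)$ locally uniformly. At a continuity point $t$ of $Y_2$ with $U_1(t)>0$, a local limit has $z_2(U(t))=\min V_2\geq0$. By right-continuity, $U_2\geq\kappa U_1$ everywhere. So both $Y_k$ are continuous, and $Y_k$ is locally Lipschitz on $\{z_k(U)>0\}$.

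\emph{Drift.} By Lemma \ref{lem:hyper}, at almost every $t$ the point $u=U(t)$ has $z_1(u),z_2(u)>0$, and $\omega$ is continuous at $z_2(u)/c_1(u)$. Fix such a $t$, at which $Y$ is also differentiable, and a small $\eta>0$. By Lemmas \ref{lem:first} and \ref{lem:rot} there is an $m$ such that, on every orbit with workload $u$, any $m$ consecutive cycles of server $k$ have an average length within $\eta$ of $c_k(u)$.

It follows that there is an $h>0$ such that, for large $n$, any $m$ consecutive cycles starting in $[n^2t,n^2(t+h)]$ have an average length within $2\eta n$ of $nc_k(u)$. Otherwise there would be offending blocks starting at scaled times $t_n\to t$, and a local limit at $(t_n)$ would contradict the choice of $m$. Now \eqref{count} shows that $Y_k'(t)$ lies between $r_k/(c_k(u)+2\eta)$ and $r_k/(c_k(u)-2\eta)$. Hence $Y_k'=r_k/c_k(U)$ almost everywhere, and \eqref{sde} holds with $d\Lambda_k=1_{\{z_k(U)=0\}}dY_k$.

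\emph{Uniqueness.} Let $U$ and $\tilde U$ be solutions whose coordinates below $k$ agree. By Lemma \ref{lem:hyper}, neither spends positive time on the boundary of the wedge. On an interval where $U_k>\tilde U_k$ we have $z_k(U)>0$, so $\Lambda_k$ is constant. Since $c_k$ is nondecreasing in $u_k$, the difference $U_k-\tilde U_k$ is nonincreasing on that interval. It starts at $0$, so it is never positive. By symmetry $U_k=\tilde U_k$.

All limit points therefore coincide, and $U^n\to U$ locally uniformly, almost surely. The uniqueness argument works on each interval $[0,t]$, so $U$ is adapted to $X$. \hfill$\square$

\paragraph{Step 6: Proving Theorem \ref{thm:tandem}.}
We look at the network at a time $\tau$ that is uniform on $[0,T]$ and independent of everything else.

Consider a station $k$ with $\alpha=\beta$, and the type $j$ chosen for it in Section \ref{sect:fluidtandem}. Let $B(m)$ and $B'(m)$ be the service times of the $m$-th type-$j$ customer at stations $k-1$ and $k$. The random walk
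\[
\Psi(m)=\sum_{1\leq l\leq m}\big(B(l+1)-B'(l)\big)
\]
has steps with mean zero and positive variance. Let $m_0$ be the number of type-$j$ arrivals up to time $n^2\tau$, and put
\[
\Delta_k^n(x)=n^{-1/2}\big(\Psi(m_0+\lfloor\lambda_jnx\rfloor)-\Psi(m_0)\big).
\]
The index $m_0$ is independent of the service times, and $m_0/n\to\infty$. So $\Delta_k^n$ converges in distribution to a nondegenerate two-sided Brownian motion $\Delta_k$.

By Lemma \ref{lem:Y}, the $Y^n$ are tight in the vague topology. From any subsequence we can thus extract a further one, and a representation in which the input processes, $Y^n$, the $\Delta_k^n$ and the uniform times $\tau_n$ all converge almost surely. The limit $\tau$ is uniform and independent of $(X,Y)$. Almost surely, $Y$ is continuous at $\tau$ and, by Lemma \ref{lem:hyper}, $u=U(\tau)$ lies on no hyperplane of $\mathcal H$.

We claim that, almost surely, $u$ is regular and every local limit at $(\tau_n)$ is $\Orb(u)$. For the first station this is Lemma \ref{lem:first}. Suppose that it holds for the first $k-1$ stations. By Lemma \ref{lem:tandem} and \eqref{generic}, $(u_1,\dots,u_k)$ is regular, and it remains to exclude case (b) of that lemma.

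Give customer $m$ the label $(m-m_0)/(\lambda_jn)$, which in the limit differs from the earlier labels by a constant. Suppose that a limiting visit of server $k$ ends at a label $x$ strictly inside a batch. The corresponding actual visit ends after a customer $m$ whose label tends to $x$. For some $\varepsilon>0$ and all large $n$, server $k-1$ serves all customers $i$ with $m-\varepsilon n\leq i\leq m+1$ in one visit. Write $d(i)$ and $d'(i)$ for the departure times from stations $k-1$ and $k$. Since $Q_{k,j}$ is empty when the visit ends, $d'(m)\leq d(m+1)$. For $m-\varepsilon n\leq i\leq m$ we therefore have
\[
d(i)+\sum_{l=i}^mB'(l)\leq d'(m)\leq d(m+1)=d(i)+\sum_{l=i}^mB(l+1),
\]
that is, $\Psi(m)\geq\Psi(i-1)$. So $x$ is a record of $\Delta_k$. In case (b) there would be infinitely many records that are congruent modulo $c_{k-1}$, contrary to Lemma \ref{lem:records}. This proves the claim. The regular set is open and $U^n(\tau_n)\to u$, so the second assertion of the theorem follows.

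For the first assertion, put
\[
f_H^n(t)=\frac1H\int_0^Hf\big(L^n(t+s/n),W^n(t+s/n)\big)\,ds .
\]
The integrals of $f_H^n$ and of $f(L^n,W^n)$ over $[0,T]$ differ by $O(H/n)$. By the claim, the continuity of $\bar f$ at $u$, and Fatou's lemma,
\begin{align*}
\limsup_n\E\int_0^T\big|f_H^n(t)-\bar f(U^n(t))\big|\,dt&=T\limsup_n\E\big|f_H^n(\tau_n)-\bar f(U^n(\tau_n))\big|\\
&\leq2T\|f\|_\infty\,\E\big[\min\{1,c_K(U(\tau))/H\}\big].
\end{align*}
The right-hand side tends to $0$ as $H\to\infty$. Since the initial subsequence was arbitrary, the theorem follows. \hfill$\square$

\paragraph{Step 7: Proving Corollary \ref{cor}.}
Let $\nu^n(t)$ be $1/H$ times the number of cycles of server $k$ that begin in $[n^2t,n^2t+nH]$. By the claim in Step 6, $|\nu^n(t)-1/c_k(U^n(t))|\leq2/H$ outside a subset of $[0,T]$ whose measure tends to $0$ in probability. Pass to a subsequence along which this measure tends to $0$ almost surely, for all integers $H$ and $T$. Let $U$ be a limit point along it.

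For $k\geq3$ we have $J_k=U_{k-1}$. So Step 5 and Lemma \ref{lem:cont} show inductively that all $Y_k$ are continuous and all $z_k(U)\geq0$. By Lemma \ref{lem:hyper} and \eqref{generic}, $U(t)$ is regular for almost all $t$. On a compact interval $[s,t]$ where $z_k(U)>0$, the $\nu^n$ are bounded, and $n\int_s^t\nu^n$ is the number of cycles begun there up to $O(1)$. By \eqref{count}, $Y_k(t)-Y_k(s)$ is within $2r_k(t-s)/H$ of $\int_s^tr_k/c_k(U)$. Letting $H\to\infty$ gives \eqref{sde}. Uniqueness follows as in Step 5, because every solution is regular at almost all times and $c_k$ is nondecreasing in $u_k$. \hfill$\square$

\paragraph{Step 8: Proving Theorem \ref{thm:hyst}.}
We first show that the diffusion of Theorem \ref{thm:two} can follow any interior path.

\begin{lemma}\label{lem:support}
Let $g$ be a continuous map from $[0,1]$ into the open wedge $\{z_1>0,z_2>0\}$, and let $\eta>0$. There are $t_0,h>0$ such that, with positive probability, $|U(t_0+hv)-g(v)|<\eta$ for all $v\in[0,1]$.
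\end{lemma}
\begin{proof}
By Lemma \ref{lem:hyper}, for some $t$ the support of $U(t)$ contains a point of the open wedge. Extend $g$ backwards by a segment from that point. In a small neighbourhood of the extended path there is no reflection and the drift is bounded, so the contribution of the drift is arbitrarily small if the path is traversed in a short time. The increments of $X$ after $t$ are independent of $U(t)$, and with positive probability they are uniformly close to those of the path.
\end{proof}

We use a representation in which $\Gamma^n$ also converges almost surely. For (a), fix an interval as in the theorem and $H\geq2\max_{[t_1,t_2]}c_1(U)$. Put
\[
d^n(t)=\Big|\frac{\max_{0\leq s\leq H}L^n_{2,1}(t+s/n)}{c_1(U(t))}-(1+e)\Big| .
\]
The corresponding fluid quantity is $0$ for every window of $\Orb_e$, and $1$ for every window of $\Orb_{1-e}$. We claim that $d^n<\frac12$ on $[t_1,t_2]$ for large $n$. If not, let $\sigma_n$ be the infimum of the times in this interval at which $d^n\geq\frac12$, and let $\sigma_n\to\sigma$ along a subsequence. By Lemma \ref{lem:relay}, every orbit with workload $U(t_1)$ is $\Orb_e$, so $\sigma>t_1$. On a local limit at $(\sigma_n)$, the fluid quantity then equals $\frac12$ for the window starting at $0$ and is at most $\frac12$ for all earlier windows. By Lemma \ref{lem:relay} the second fact forces the orbit to be $\Orb_e$, which contradicts the first.

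The claim and Lemma \ref{lem:relay} show that every local limit at a time $t\in(t_1,t_2)$ is $\Orb_e(U(t))$. With $f_H^n$ as in Step 6, we get $\limsup_n|f_H^n(t)-\bar f_e(U(t))|\leq4\|f\|_\infty c_1(U(t))/H$. Integrating over $t$ and letting $H\to\infty$ proves (a).

For (b), suppose that $F$ exists. Take an open disc $\mathcal D$ whose closure lies in the cone $\{u_1>0,\ \zeta\in I_0\cap I_1\}$, and let $e\in\{0,1\}$. By Lemma \ref{lem:support} there are a time $t$ and an event of positive probability, determined by $X$ on $[0,t]$, on which $U$ has moved from $\{\zeta\in I_e^*\}$ to $U(t)\in\mathcal D$ without leaving $\{u_1>0,\ \zeta\in I_e\}$. On this event, (a) gives $F(U(s))=\bar f_e(U(s))$ for almost all $s$ between $t$ and the exit from $\mathcal D$.

Until that exit, $U$ is a nondegenerate Brownian motion with a bounded drift. By Girsanov's theorem its conditional law is equivalent, on bounded time intervals, to that of the driftless motion. The expected occupation measure of the latter is equivalent to Lebesgue measure on $\mathcal D$. Hence $F=\bar f_e$ almost everywhere on $\mathcal D$, for both values of $e$. But $\bar f_0<\bar f_1$ on $\mathcal D$ by \eqref{twolaws}. \hfill$\square$

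\paragraph{Step 9: Proving Proposition \ref{prop:jump}.}
We use a representation with almost sure convergence. By Theorem \ref{thm:two}, $(U_1,U_2)$ is an adapted function of $(X_1,X_2)$. By Lemma \ref{lem:support}, there is a time $t_0$ such that the following event has positive probability: $U_2/U_1\in(\frac32,\frac52)$ at $t_0$, and this ratio next reaches $\frac52$, at a time $\sigma$, before $(U_1,U_2)$ reaches the boundary of the wedge. We work on this event, and put
\[
g=U_2+\tfrac12U_1,\qquad\eta=\tfrac14U_1(\sigma).
\]
At station 2 we have $\alpha<\beta$, so case (b) of Lemma \ref{lem:tandem} does not occur there. Thus, in the ranges of \eqref{barrier}, every orbit has $\max J_3=u_3-z_3$ and $z_3\geq0$.

The time $\sigma$ is a stopping time, and the drift of $(U_1,U_2)$ is bounded near it. By the law of the iterated logarithm, the ratio exceeds $\frac52$ on open intervals arbitrarily soon after $\sigma$. At the continuity points of $Y_3$ in these intervals, Lemma \ref{lem:local} and \eqref{barrier} give $U_3\geq g+U_1$. By right-continuity,
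\[
U_3(\sigma)\geq g(\sigma)+4\eta .
\]

On compact subintervals of $[t_0,\sigma)$, Lemma \ref{lem:local} and \eqref{barrier} give $J_3^n\leq g+o(1)$ uniformly. Choose $s\in[t_0,\sigma)$, as a function of $(X_1,X_2)$, so that $C(\sigma-s)/\eta\leq\eta$ in \eqref{star}. Then
\[
Y_3(\sigma-)\leq\max\Big\{A,\ \eta+\sup_{[s,\sigma]}(g-X_3)\Big\}+\eta,
\]
where $A$ is any upper bound for $\limsup_nY_3^n(s)$. By \eqref{star} on $[0,s]$ and $J_3^n\leq C(U_1^n+U_2^n)$, we can take $A$ to depend only on $(X_1,X_2)$ and on $X_3$ up to time $s$. Given these data, $X_3$ on $[s,\sigma]$ is a continuous function plus a nondegenerate Brownian motion, because $\Sigma$ is positive definite. So, with positive conditional probability, $(g-X_3)(\sigma)$ exceeds $A$ and is within $\eta$ of the supremum. In that case
\[
U_3(\sigma-)\leq g(\sigma)+3\eta\leq U_3(\sigma)-\eta,
\]
and $U_3$ jumps at $\sigma$. \hfill$\square$

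\end{document}
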